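# A SHARP CARATHÉODORY THEOREM FOR LIMITING LAGRANGE MULTIPLIERS OF HÖLDER VECTOR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a local weak minimum of $m$ locally $\alpha$-Hölder objectives on a closed subset of $\mathbb R^n$. We prove that the limiting coderivative rule holds with a nonzero multiplier having at most $\kappa$ nonzero components, where $\kappa=n+1$ if $n\le2$ or $\alpha=1$, and $\kappa=\lceil n/\alpha\rceil$ otherwise. Examples show that $\min\{m,\kappa\}$ is optimal in all cases. When the components sum to one, this gives the best lower estimate of every permutation invariant norm of the multiplier. For Lipschitz objectives we also find the exact worst-case tolerance needed to use fewer components.

**Key words:** *limiting coderivative, Lagrange multipliers, vector optimization, scalarization, Hölder maps*

**Mathematics Subject Classification:** *49J53, 90C29, 90C46*

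## 1 Introduction

We determine how far the lower estimate of the multipliers' norms obtained by Durea [3] can be improved for finite dimensional problems with Hölder objectives. Let $F$ be a map with closed graph between Asplund spaces, and let $(\bar x,\bar y)$ be a local weak minimum point with respect to a cone $K$. By [3, Theorem 3.2], for $e\in\operatorname{int}K$ and $\varepsilon>0$ there are $y^*\in K^*$ with $y^*(e)=1$ and a point $(x_\varepsilon,y_\varepsilon)$ of the graph, $\varepsilon$-close to $(\bar x,\bar y)$, at which the Fréchet coderivative satisfies
$$0\in D^*_{\partial^F}F(x_\varepsilon,y_\varepsilon)(y^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}.$$
Hence $\|y^*\|\ge\|e\|^{-1}$. In finite dimensions, letting $\varepsilon\to0$ gives the limiting rule
$$0\in D_M^*F(\bar x,\bar y)(y^*),\qquad y^*\in K^*,\quad y^*(e)=1.\tag{1}$$
For $F:\mathbb R^n\rightrightarrows\mathbb R^m$, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$, the Euclidean estimate reads $\|y^*\|\ge m^{-1/2}$.

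No improvement holds for all set-valued maps: if $F(x)=\{y\mid\sum y_i\ge0\}$, the only multiplier is $e/m$. For smooth objectives, Carathéodory's theorem gives a multiplier with at most $n+1$ nonzero components, hence of norm at least $(n+1)^{-1/2}$. For Lipschitz objectives the same argument applies to the condition $0\in\sum y_i^*\partial^Mf_i(\bar x)$, but this condition is weaker than (1). For example, take $f(x)=(x+|x|,x-|x|)$, $\bar x=0$ and $y^*=(1/2,1/2)$. Existence of multipliers for more general cones is studied in [2], [13], and boundedness of multiplier sets in [4]. We know of no published bound on the support of a multiplier in (1) for general Lipschitz or Hölder data.

For $0<\alpha\le1$ put
$$\kappa(n,\alpha)=\begin{cases}n+1&\text{if } n\le2\text{ or }\alpha=1,\\ \lceil n/\alpha\rceil&\text{if } n\ge3\text{ and }\alpha<1.\end{cases}$$
We show that, for single-valued locally $\alpha$-Hölder objectives on closed sets, the optimal estimate in (1) is
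$$\|y^*\|\ge\min\{m,\kappa(n,\alpha)\}^{-1/2}.$$
Thus, if $n\ge3$ and $m\ge n+2$, the estimate of [3] can be improved on this class exactly when $\alpha\ge n/(m-1)$. Below this exponent we construct an unconstrained problem whose only multiplier is $e/m$.

The support bound uses the scalarization of [5], as in [3], in an argument related to the coderivative criterion for openness [8]. The planar case is inspired by Moore's triod theorem [7]. The example follows Whitney's idea of joining the pieces of a Cantor set by arcs [12]. Our last theorem treats approximate multipliers. For linear objectives it is the approximate Carathéodory theorem, for which we claim no novelty; see [1] and, for the sharp dimension-dependent form, [11].

## 2 Main Tools

We write $\|\cdot\|$ for the Euclidean norm, $B(x,s)$ for the closed ball, $e_i$ for the unit vectors and $\mathcal L^d$ for Lebesgue measure. Unless stated otherwise, $e=(1,\dots,1)$. The letters $c,C$ denote positive constants.

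The Fréchet and limiting subdifferentials are $\partial^F$ and $\partial^M$. A vector $w^*$ is a Fréchet normal to a closed set $A$ at $w$ if $\langle w^*,w'-w\rangle\le o(\|w'-w\|)$ for $w'\in A$. The limits of Fréchet normals at points tending to $w$ form the cone $N_M(A,w)$. A contingent vector at $w$ is a limit of quotients $(w_j-w)/t_j$ with $w_j\in A$ and $t_j\downarrow0$.

Throughout, $S\subset\mathbb R^n$ is closed, $m\ge2$, $f:S\to\mathbb R^m$ is continuous, $\bar x\in S$ and $\bar y=f(\bar x)$. We put $F(x)=\{f(x)\}$ on $S$ and $F(x)=\emptyset$ elsewhere.

**Definition 2.1** *Let $\Delta=\{y^*\in\mathbb R^m_+\mid\sum y^*_i=1\}$. The set of multipliers, that is, of solutions of (1), is the compact set*
$$\Lambda=\{y^*\in\Delta\mid(0,-y^*)\in N_M(\operatorname{Gr}F,(\bar x,\bar y))\}.$$

We use the following known facts.

(A1) Fréchet normals have nonpositive scalar product with contingent vectors, and $N_M(A,\cdot)$ has closed graph [9, Chapter 6].

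(A2) If $\varphi$ is lower semicontinuous and $\chi$ is finite and convex, then $\partial^M(\varphi+\chi)\subset\partial^M\varphi+\partial\chi$. In particular, $0\in\partial\chi(w)+N_M(A,w)$ at a local minimum point $w$ of $\chi$ on $A$. The limiting subdifferential of a sum of functions of separate variables is the product of their subdifferentials [9, Chapter 10].

(A3) An $\alpha$-Hölder function on a compact set $\Sigma\subset\mathbb R^n$ has an $\alpha$-Hölder extension to $\mathbb R^n$ which is smooth off $\Sigma$, with gradient bounded by $C\operatorname{dist}(\cdot,\Sigma)^{\alpha-1}$ [10, Chapter VI, §2.2].

(A4) For every continuous map of the complete bipartite graph $K_{3,3}$ into the plane, some two edges without a common vertex have intersecting images [6].

The first lemma extracts a whole front of minimal values from a multiplier whose support cannot be reduced.

**Lemma 2.1** *Let $a\in\Lambda$ have inclusion-minimal support among the elements of $\Lambda$, with $k\ge2$ elements. There exist a closed ball $B$ centered at some $x_0\in S$, a number $\theta\in(0,1)$ and a continuous map $g:S\cap B\to\mathbb R^k$ with $g(x_0)=0$, which is $\alpha$-Hölder if $f$ is locally $\alpha$-Hölder, with the following properties. Put $H=e^\perp\subset\mathbb R^k$ and*
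$$\psi(y)=(1-\theta)\max_iy_i+\frac\theta k\sum_iy_i,\qquad v(p)=\min_{x\in S\cap B}\psi(g(x)-p)\quad(p\in H).$$

*(i) $\psi(g(x))>0$ for $x\ne x_0$.*

*(ii) Let $\emptyset\ne I\subset\{1,\dots,k\}$ and $p\in\mathbb R^k$. If $\max_{i\in I}(g_i-p_i)$ has a local minimum on $S$ at $x\in\operatorname{int}B$, then $I=\{1,\dots,k\}$ and $g(x)-p\in\mathbb Re$.*

*(iii) For $p$ in some closed ball $W\subset H$ around $0$, the minimum $v(p)$ is attained only at points $x\in\operatorname{int}B$ with $g(x)=p+v(p)e$.*

*Proof.* Let the support be $\{1,\dots,k\}$, regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^m$, and write $w(x)=(x,f(x))$. By minimality, the first $k$ coordinates are positive on $\Lambda\cap\mathbb R^k$. So for some $\theta\in(0,1)$ the compact set
$$R=\{y^*\in\Delta\cap\mathbb R^k\mid\min_{i\le k}y_i^*\le\theta/k\}$$
misses $\Lambda$. By (A1) there is $\varepsilon>0$ such that
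$$\operatorname{dist}\big((0,-y^*),N_M(\operatorname{Gr}F,w(x))\big)>\varepsilon\qquad(y^*\in R,\ x\in S,\ \|x-\bar x\|<\varepsilon).\tag{2}$$

Choose $x_0\in S$ with $\|x_0-\bar x\|<\varepsilon$ such that some Fréchet normal at $w(x_0)$ is within $\varepsilon/3$ of $(0,-a)$. Define
$$g_i(x)=f_i(x)-f_i(x_0)+\varepsilon\|w(x)-w(x_0)\|\qquad(i\le k).$$
If $B$ is small, then (2) holds on $S\cap B$ and $\langle a,g(x)\rangle\ge\frac\varepsilon3\|x-x_0\|$ there. Since $a\notin R$, we have $\psi\ge\langle a,\cdot\rangle$, which gives (i).

Let $\chi$ be $\psi$ or $y\mapsto\max_{i\in I}y_i$, so that $\chi(y+te)=\chi(y)+t$. Suppose that $\chi(g-p)$ has a local minimum on $S$ at $x\in\operatorname{int}B$. Then $w(x)$ is a local minimum point on $\operatorname{Gr}F$ of the convex function
$$(u,y)\mapsto\chi\big((y_i-f_i(x_0)-p_i)_{i\le k}\big)+\varepsilon\|(u,y)-w(x_0)\|.$$
By (A2) and (2), some element of $\partial\chi(g(x)-p)$ has all $k$ coordinates greater than $\theta/k$. Hence all $k$ indices occur and are active in the maximum. This proves (ii), and also gives $g(x)-p\in\mathbb Re$ when $\chi=\psi$.

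Finally, by (i) and compactness, $\psi(g-p)$ has no minimum point on $\operatorname{bd}B$ when $p$ is small. Since $\psi(te)=t$, (iii) follows. □

The second lemma is needed only for Theorem 3.3. For $y^*\in\mathbb R^m$ let $\varphi_{y^*}=\langle y^*,f\rangle$ on $S$ and $\varphi_{y^*}=\infty$ elsewhere.

**Lemma 2.2** *Suppose that $f_i$ is $1$-Lipschitz, $x\in S$, $x^*\in\partial^M\varphi_{y^*}(x)$ and $t\in\mathbb R$. Then there is $u^*$ with $\|u^*\|\le|t|$ such that $x^*\pm u^*\in\partial^M\varphi_{y^*\pm te_i}(x)$ for both signs.*

*Proof.* First let $x^*\in\partial^F\varphi_{y^*}(x)$. We have
$$\varphi_{y^*+te_i}(u)+\varphi_{y^*-te_i}(u')+|t|\,\|u-u'\|\ge\varphi_{y^*}(u)+\varphi_{y^*}(u'),$$
with equality at $(x,x)$. So $(x^*,x^*)$ is a Fréchet subgradient of the left side at $(x,x)$, and (A2) gives $u^*$. The general case follows by passing to the limit, since the functions are continuous on $S$. □

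## 3 Optimal Estimates of the Lagrangians' Norms

We consider the problem
$$(P)\qquad\text{minimize } f(x),\ \text{subject to } x\in S.$$
The point $\bar x$ is a local weak minimum point if no nearby $x\in S$ satisfies $f_i(x)<f_i(\bar x)$ for all $i$. In that case $\Lambda\ne\emptyset$ by [3, Corollary 3.3].

**Theorem 3.1** *Let $a\in\Lambda$ have inclusion-minimal support, with $k$ elements. If $f$ is locally $\alpha$-Hölder, then $k\le\kappa(n,\alpha)$. For $n\le2$, continuity of $f$ suffices to give $k\le n+1$.*

*Proof.* We may assume $k\ge2$ and use Lemma 2.1.

*Step 1: one or two variables.* For small $t\ge0$, apply (iii) to $p=t(e_k-e/k)$. We obtain points $x_t$ with
$$g(x_t)=te_k+\sigma(t)e,\qquad\sigma(t)\to\sigma(0)=0\quad(t\downarrow0).$$
Since $\psi(y)<0$ for $y\le0$, $y\ne0$, the definition of $v$ gives
$$x\in S\cap B,\quad g(x)\le g(x_t)\quad\Longrightarrow\quad g(x)=g(x_t).\tag{3}$$
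In particular, $\sigma$ is strictly decreasing.

Let $A_i^t$ be the connected component of $x_t$ in the compact set
$$\{x\in S\cap B\mid g_l(x)\le g_l(x_t)\text{ for all }l\ne i\}.$$
Then $A_i^t$ meets $\operatorname{bd}B$. Otherwise it would lie in a relatively open and closed part of this set missing $\operatorname{bd}B$. A minimum point of $\max_{l\ne i}(g_l-g_l(x_t))$ on that part would be a local minimum point on $S$, contrary to (ii).

If $n=1$ and $k\ge3$, two of the sets $A_i^0$ contain the same endpoint $b$ of $B$. Then $g(b)\le0$, contrary to (i).

Suppose that $n=2$ and $k\ge4$, and let $i,j\in\{1,2,3\}$. We claim that
$$A_i^t\cap A_j^{t'}=\emptyset\qquad(t<t',\ i\ne j).\tag{4}$$
Indeed, a common point satisfies $g_l\le g_l(x_t)$ for $l\ne i$, and $g_i\le\sigma(t')<\sigma(t)=g_i(x_t)$. This contradicts (3).

Along a sequence $t\downarrow0$, suitable points of $A_i^t\cap\operatorname{bd}B$ converge to points $b_i$, $i=1,2,3$. We have $g_l(b_i)\le0$ for $l\ne i$, so $g_i(b_i)>0$ by (i). Thus the $b_i$ are distinct. Choose disjoint closed discs $U_i$ around them such that $g_i\ge c>0$ on $S\cap B\cap U_i$. For small $t$ in the sequence, $U_i$ meets $A_i^t$ and misses $A_j^t$ for $j\ne i$.

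Fix three such values of $t$. The nine continua $A_i^t\cup U_i$ join the points $x_t$ to the points $b_i$. By (4), two of them are disjoint whenever both indices differ. Replacing each continuum by a path in a small neighborhood of it, we contradict (A4).

*Step 2: a dimension bound.* Let $f$ be locally $\alpha$-Hölder, put $d=k-1$, and write $g=z+he$ with $z\in H$. By (iii), the compact set
$$E=\{x\in S\cap B\mid z(x)\in W,\ h(x)=v(z(x))\}$$
lies in $\operatorname{int}B$, and $z(E)=W$. Assign to each $p\in W$ its lexicographically least preimage in $E$. Let $\mu$ be the image of $\mathcal L^d|_W$ under this Borel map. Then $\mu\ne0$ and
$$\mu(B(x,s))\le\mathcal L^d\big(z(S\cap B\cap B(x,s))\big)\le Cs^{\alpha d}\tag{5}$$
for all balls. Covering $B$ by $O(s^{-n})$ balls of radius $s$ gives $\alpha d\le n$. This settles $\alpha=1$. For $\alpha<1$ it remains to exclude equality, because $d<n/\alpha$ means $k\le\lceil n/\alpha\rceil$.

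*Step 3: the critical exponent.* Suppose that $\alpha<1$ and $\alpha d=n$. By (5), $\mu$ is absolutely continuous. The function $v$ is Lipschitz, since $v(p)-v(q)\le\psi(q-p)$. By the theorems of Lebesgue and Rademacher, we can choose a density point $x\in E$ of $E$ such that $\xi=\nabla v(z(x))$ exists and
$$\lim_{s\downarrow0}s^{-n}\mu(B(x,s))>0.\tag{6}$$
For $\zeta\in H$ we have $-\langle\xi,\zeta\rangle\le\psi(\zeta)=(1-\theta)\max_i\zeta_i$. Hence $\omega(\zeta)=\max_i\zeta_i+\langle\xi,\zeta\rangle$ satisfies $c\|\zeta\|\le\omega(\zeta)\le C\|\zeta\|$ on $H$.

Every $u\in S\cap B(x,s)$ is within $o(s)$ of $E$, uniformly in $u$. Hölder continuity therefore gives
$$h(u)=v(z(u))+o(s^\alpha)=h(x)+\langle\xi,z(u)-z(x)\rangle+o(s^\alpha).$$
Consequently, uniformly in such $u$ and in $p\in H$,
$$\max_i(g_i(u)-p_i)=\omega(z(u)-p)+h(x)+\langle\xi,p-z(x)\rangle+o(s^\alpha).\tag{7}$$

Put $Z=z(S\cap B(x,s))$ and $Z'=z(S\cap\operatorname{bd}B(x,s))$. If $p\in H\setminus Z$, then by (ii) the left side of (7) attains its minimum over $S\cap B(x,s)$ on the boundary sphere. Thus
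$$c\operatorname{dist}(p,Z')\le C\operatorname{dist}(p,Z)+o(s^\alpha).$$
It follows that the boundary of $Z$ in $H$ lies within $o(s^\alpha)$ of $Z'$.

Let $\pi$ be the orthogonal projection onto a hyperplane of $H$. Since $Z$ is compact, $\pi(Z)=\pi(\operatorname{bd}Z)$. Fix $L\ge1$ and cover the sphere by at most $CL^{n-1}$ sets of diameter $s/L$. For small $s$, the set $\pi(Z)$ is then covered by at most $CL^{n-1}$ balls of radius $C(s/L)^\alpha$. As $\operatorname{diam}Z\le Cs^\alpha$, we obtain
$$\mathcal L^d(Z)\le Cs^\alpha L^{n-1}(s/L)^{\alpha(d-1)}=Cs^nL^{\alpha-1},$$
with $C$ independent of $L$. For large $L$ this contradicts (5) and (6). □

The next theorem shows that the bound is always attained.

**Theorem 3.2** *Let $2\le m\le\kappa(n,\alpha)$ and $S=\mathbb R^n$. There exist a locally $\alpha$-Hölder map $f:\mathbb R^n\to\mathbb R^m$ and a global minimum point $\bar x$ of $f_1+\dots+f_m$ at which $\Lambda=\{e/m\}$.*

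*Proof.* If $m\le n+1$, take $f_i(x)=\langle v_i,x\rangle$, where the unit vectors $v_i$ form a regular simplex centered at $0$. The conclusion follows from
$$\Big\|\sum y_i^*v_i\Big\|^2=\frac{m\|y^*\|^2-1}{m-1}\qquad(y^*\in\Delta).\tag{8}$$

Otherwise $n\ge3$ and $d=m-1$ satisfies $n<d<n/\alpha$. We construct a map $(z,h):\mathbb R^n\to\mathbb R^d\times[0,\infty)$ vanishing at $\bar x$, and set
$$f=he+\frac1m\Big(z_1,\dots,z_d,-\sum z_i\Big).\tag{9}$$
On a Cantor set, $z$ is given by a redundant digit expansion. Where the digits leave room, $z$ can be moved in any direction at little cost in $h$. Elsewhere we attach wires along which all objectives decrease. In this proof $|\cdot|$ is the maximum norm of $\mathbb R^d$.

*Step 1: the Cantor set.* For $j\ge1$ put
$$q_j=100j^2,\quad T_j=(8q_j+1)^d,\quad t_j=\lceil T_j^{1/n}\rceil,\quad\lambda_{j-1}=41/q_j,$$
$$r_j=\frac{r_{j-1}}{q_j},\qquad w_j=\frac{w_{j-1}}{2t_j+1},\qquad\delta_j=\frac{w_j}{6T_j^3},$$
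with $r_0=1$ and $w_0>0$. Then $\sum\lambda_j<1$. For each fixed integer $l$, both $\log w_{j+l}/\log r_j$ and $\log\delta_{j+l}/\log r_j$ tend to $d/n\in(1,1/\alpha)$. Taking $w_0$ small, we therefore have
$$nw_{j-2}\le r_j\quad(j\ge2),\qquad r_j\le C\delta_{j+4}^\alpha\quad(j\ge0).\tag{10}$$

The interval of level $0$ is $[0,w_0]$. Divide each interval of level $j-1$ into $2t_j+1$ equal parts. The even-numbered parts are the *intervals* of level $j$, and the odd-numbered parts are the *gaps* of level $j$.

The cube of level $0$ is $[0,w_0]^n$, with label $0\in\mathbb R^d$. Inside a cube $P$ of level $j-1$, with label $c_P$, choose $T_j$ products of intervals of level $j$ as its children. Label them bijectively by the points
$$c_Q\in r_j\mathbb Z^d,\qquad|c_Q-c_P|\le4r_{j-1}.$$
Call a child $Q$ *outer* if $|c_Q-c_P|\ge2r_{j-1}$, and *inner* otherwise. If $c_0,\dots,c_{j-1}$ are the labels of its ancestors, put
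$$h_Q=\sum_{i<j}\lambda_i\big(|c_Q-c_i|-r_i\big)_+ .$$
Then $|h_Q-h_P|\le|c_Q-c_P|\le4r_{j-1}$. For outer $Q$, the last term of the sum is at least $41r_j$.

Let $\mathcal C$ be the set of points lying in cubes of all levels. For $x\in\mathcal C$ with labels $(c_j)$ define
$$z(x)=\lim c_j,\qquad h(x)=\sum_{i\ge0}\lambda_i\big(|z(x)-c_i|-r_i\big)_+ .$$
Thus $h(x)$ is the limit of the corresponding numbers $h_Q$. If $x$ lies in a cube $Q$ of level $j$, then
$$|z(x)-c_Q|\le5r_j,\qquad|h(x)-h_Q|\le5r_j,\tag{11}$$
and the same bounds hold for $c_R,h_R$ when $R$ is a descendant of $Q$. Let $\bar x\in\mathcal C$ be the point whose labels are all $0$.

*Step 2: nodes.* Each cube $Q$ of level $j\ge1$ carries a node $Q^+$ and, if it is outer, a node $Q^-$. These nodes have level $j$ and values
$$(z_\nu,h_\nu)=(c_Q,\ h_Q\pm20r_j)\qquad(\nu=Q^\pm).$$
All $h_\nu$ are positive. For $j\ge2$, let $P$ and $G$ be the parent and grandparent of $Q$. We define a successor $\nu'$ of $\nu$ as follows.

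(a) If $\nu=Q^+$, let $\nu'=R^+$, where $R$ is the child of $Q$ labelled $c_Q$. Here $h_R=h_Q$.

(b) If $\nu=Q^-$ and $P$ is outer, let $\nu'=P^-$.

(c) If $\nu=Q^-$ and $P$ is inner, choose $\tilde c\in r_{j-1}\mathbb Z^d$ with $|\tilde c-c_Q|\le r_{j-1}$. Since $|\tilde c-c_G|\le5r_{j-1}+2r_{j-2}\le4r_{j-2}$, the cube $G$ has a child labelled $\tilde c$. This child has a child $R$ labelled $c_Q$. Let $\nu'=R^+$. The sums $h_Q,h_R$ differ only in their last terms, and that term vanishes for $R$. So $h_Q-h_R\ge41r_j$.

In the three cases, $h_\nu-h_{\nu'}$ is at least $20(r_j-r_{j+1})$, $16r_{j-1}-20r_j$ and $r_j$, respectively. The label changes only in (b), by at most $4r_{j-1}$. Hence in every case
$$h_\nu-h_{\nu'}\ge2|z_\nu-z_{\nu'}|+r_j.\tag{12}$$

*Step 3: wires.* Place a node $\nu$ of level $j$ at $b_\nu=a_Q-\tau_\nu(1,\dots,1)$, where $a_Q$ is the lowest corner of its cube and $\tau_\nu\in[w_j/3,2w_j/3]$. At most $2T_j^3$ nodes of level $j$ share an ancestor of level $\max\{j-3,0\}$. Within each such group, choose the numbers $\tau_\nu$ at mutual distances at least $\delta_j$. We obtain the following separation property.

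(∗) *Let $\nu\ne\rho$ be nodes of descendants of one cube of level $j$, with $\nu$ of level at most $j+3$. Then every coordinate of $b_\nu$ differs by at least $\delta_{j+3}$ from the same coordinate of $b_\rho$, and of any point of $\mathcal C$.*

Indeed, the coordinates of a node of level $i$ lie in middle thirds of gaps of level $i$. Those of deeper nodes and of points of $\mathcal C$ lie in intervals of level $i$. Two nodes of equal level are separated either by lying in different gaps or by the choice of $\tau$.

For $\nu$ of level $j\ge2$, the *wire* $\gamma_\nu$ goes from $b_\nu$ to $b_{\nu'}$ along $n$ segments, changing the coordinates in the order $1,\dots,n$. It lies in the grandparent $G$, so its length is at most $r_j$ by (10). Its first segment has length at least $\delta_{j+1}$ by (∗). On segments $2,\dots,n$ put
$$z(x)=z_{\nu'},\qquad h(x)=h_{\nu'}+\|x-b_{\nu'}\|_1.\tag{13}$$
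On the first segment interpolate affinely, starting from $(z_\nu,h_\nu)$ at $b_\nu$.

Let $\Sigma$ be the union of $\mathcal C$ and all wires. It is compact, since each level has finitely many wires and these approach $\mathcal C$ uniformly as the level grows.

*Step 4: Hölder continuity.* For each point of $\Sigma$ consider any piece containing it, either $\mathcal C$ or a segment of a wire. The estimate below also shows that different pieces give the same value.

Say that a point of $\mathcal C$ is *attached* to all cubes containing it, and that a point of $\gamma_\nu$ is attached to the corresponding grandparent $G$ and its ancestors. Take $x,u\in\Sigma$, not the same point of $\mathcal C$. Let $P$, of level $j$, be the smallest cube to which both are attached. Both values of $(z,h)$ are within $Cr_j$ of $(c_P,h_P)$. We claim that
$$\|(z,h)(x)-(z,h)(u)\|\le Cr_j\min\{1,\|x-u\|/\delta_{j+4}\}.\tag{14}$$

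We may assume $\|x-u\|<\delta_{j+4}$. Distinct children of $P$ are at least $w_{j+1}$ apart, so one of the points lies on a wire of level $j+2$. The two nodes joined by this wire have levels at most $j+3$. By (∗), the other point is not in $\mathcal C$.

So let $x$ lie on segment $i$ of $\gamma_\nu$ and $u$ on segment $l$ of $\gamma_\rho$, where $l\le i$. The coordinate $s$ of $x$ is that of $b_{\nu'}$ for $s<i$, and that of $b_\nu$ for $s>i$. A similar description holds for $u$. By (∗), each coordinate $s\notin\{i,l\}$ must come from the same node for both points. There are three cases.

- If $i<n$, take $s=n$ to get $\nu=\rho$.
- If $i=n$ and $l>1$, take $s=1$ to get $\nu'=\rho'$.
- If $i=n$ and $l=1$, take $s=2$ to get $\nu'=\rho$. This uses $n\ge3$.

In the second case both values are given by the same formula (13), and (14) follows. In the other cases, $x$ and $u$ are joined by a path of length $\|x-u\|_1$ inside wires of level $j+2$ or $j+3$. Along these wires $(z,h)$ has slope at most $Cr_j/\delta_{j+4}$. This proves (14).

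By (10) and (14), $(z,h)$ is $\alpha$-Hölder on $\Sigma$. Extend it by (A3), and then add $L\operatorname{dist}(\cdot,\Sigma)^\alpha$ to $h$. For large $L$ we have $h\ge0=h(\bar x)$ everywhere. By (9), $\bar x$ minimizes $\sum f_i=mh$, so $e/m\in\Lambda$.

*Step 5: there is no other multiplier.* Let $y^*\in\Delta\setminus\{e/m\}$. Then $\langle y^*,f\rangle=h+\langle\xi,z\rangle$, where $\xi_i=(y_i^*-y_m^*)/m$ and $0<\|\xi\|_1\le1$. We show that at every $x$ near $\bar x$ the graph of $(z,h)$ has a contingent vector $(u,\zeta,\eta)$ with
$$\max\{\|u\|_1,|\zeta|,|\eta|\}\le1,\qquad\eta+\langle\xi,\zeta\rangle\le-\|\xi\|_1/2.\tag{15}$$
By (A1), $(0,-y^*)$ is then not a limit of Fréchet normals to the graph of $f$, so $y^*\notin\Lambda$.

Call a nonzero vector *steep* if $-\eta\ge\|u\|_1+2|\zeta|$. A steep vector scaled to $\eta=-1$ satisfies (15). We distinguish four kinds of points.

If $x\notin\Sigma$, move toward a nearest point of $\Sigma$. By the gradient bound in (A3), this gives a steep vector when $L$ is large and $\operatorname{dist}(x,\Sigma)\le1$.

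If $x$ lies on a wire, move forward along it, or along the next wire if $x$ is its endpoint. By (12), (13) and the bound on the length of the wire, this gives a steep vector. Only the finitely many nodes of level $1$ have no next wire, and they stay away from $\bar x$.

If $x\in\mathcal C$ and its cubes $Q_j$ are outer for all large $j$, move to the node $Q_j^-$. By (10) and (11), the increment satisfies
$$\|u\|_1\le r_j,\qquad|\zeta|\le5r_j,\qquad-25r_j\le\eta\le-15r_j.$$
Dividing by $r_j$ and passing to a subsequence gives a steep vector.

Finally, let $x\in\mathcal C$ have infinitely many inner cubes. Fix $J\ge1$, depending only on $\xi$, with $\sum_{i\ge J}\lambda_i\le\|\xi\|_1/2$. As $x$ is near $\bar x$, its labels $c_0,\dots,c_J$ vanish. At an inner level $j>J$, add $\zeta=-r_j(\operatorname{sign}\xi_i)_{i\le d}$ to all labels of level at least $j$. The new labels define a point $x'\in\mathcal C$ with $\|x'-x\|_1\le r_j$ and $z(x')=z(x)+\zeta$.

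In the series for $h$, the terms with $i\ge j$ do not change. Those with $i<J$ vanish at both points, since $|z|\le5r_J\le r_{J-1}$ there. Hence $|h(x')-h(x)|\le r_j\|\xi\|_1/2$, while $\langle\xi,\zeta\rangle=-r_j\|\xi\|_1$. Dividing by $r_j$ and passing to a subsequence gives (15). □

The two theorems give the optimal norm estimate.

**Corollary 3.1** *Let $\|\cdot\|_*$ be a permutation invariant norm on $\mathbb R^m$, $k=\min\{m,\kappa(n,\alpha)\}$ and $u_k=(e_1+\dots+e_k)/k$. If $f$ is locally $\alpha$-Hölder and $\bar x$ is a local weak minimum point for $(P)$, then some $y^*\in\Lambda$ has at most $k$ nonzero components and satisfies $\|y^*\|_*\ge\|u_k\|_*$. In particular, $\|y^*\|\ge k^{-1/2}$.*

*For some problem of this class with $S=\mathbb R^n$, every $y^*\in\Lambda$ has at least $k$ nonzero components and satisfies $\|y^*\|_*\le\|u_k\|_*$.*

*Proof.* Take $y^*$ from Theorem 3.1. Averaging it over the permutations of a $k$-element set containing its support gives a permutation of $u_k$. This proves the lower estimate.

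For the second assertion, take the example of Theorem 3.2 with $k$ objectives and put $f_i=f_k$ for $i>k$. Every multiplier satisfies
$$y_1^*=\dots=y_{k-1}^*=\sum_{i\ge k}y_i^*=1/k.$$
It therefore has at least $k$ nonzero components and is a convex combination of permutations of $u_k$. □

The support bound carries over to other ordering cones.

**Corollary 3.2** *Let $Y$ be finite dimensional, $K\subset Y$ a pointed closed convex cone and $e\in\operatorname{int}K$. If $\bar x$ is a local weak minimum point, with respect to $K$, of a locally $\alpha$-Hölder map $f:S\to Y$, then (1) holds with a convex combination of at most $\kappa(n,\alpha)$ extreme points of $\{y^*\in K^*\mid y^*(e)=1\}$.*

*Proof.* By [3, Corollary 3.3], (1) has a solution. Write it as a convex combination of affinely independent extreme points. These are linearly independent, because they all take the value $1$ at $e$. Complete them to a basis of $Y^*$ and use this basis as coordinates on $Y$. Now apply Theorem 3.1 to a multiplier whose support is minimal within that of the given solution. □

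For Lipschitz objectives, fewer components suffice if a tolerance is allowed.

**Theorem 3.3** *Suppose that every $f_i$ is $1$-Lipschitz and that $\bar x$ is a local weak minimum point for $(P)$. Let $\ell=\min\{m,n+1\}$ and $1\le k\le\ell$. Then there exist $y^*\in\Delta$ with at most $k$ nonzero components and $x^*\in D_M^*F(\bar x,\bar y)(y^*)$ such that*
$$\|x^*\|^2\le\frac{\ell-k}{k(\ell-1)}.$$
*The constant is optimal for all such $m,n,k$.*

*Proof.* Put $\varrho(y^*)=\operatorname{dist}(0,\partial^M\varphi_{y^*}(\bar x))$. The definitions give $\partial^M\varphi_{y^*}(\bar x)\subset D_M^*F(\bar x,\bar y)(y^*)$. The function $\varrho$ is positively homogeneous and vanishes at $0$. By Lemma 2.2, it is $1$-Lipschitz in each coordinate. That lemma and the parallelogram identity also give
$$\varrho(y^*+te_i)^2+\varrho(y^*-te_i)^2\le2\varrho(y^*)^2+2t^2.$$
Hence $t\mapsto\varrho(y^*+te_i)^2-t^2$ is concave.

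Moreover, $\varrho$ vanishes on $\Lambda$. Indeed, since $f$ is Lipschitz, a Fréchet normal $(x^*,-\tilde y^*)$ at $(x,f(x))$ satisfies $x^*\in\partial^F\varphi_{\tilde y^*}(x)$. Lemma 2.2 then gives an element of $\partial^M\varphi_{y^*}(x)$ of norm at most $\|x^*\|+\|\tilde y^*-y^*\|_1$, and we pass to the limit.

Let $\beta_j\le1$ be the minimum of $\varrho^2$ over the elements of $\Delta$ with at most $j$ nonzero components. By Theorem 3.1, $\beta_\ell=0$. We claim that
$$1-\beta_{j-1}\ge(1-\beta_j)\frac{j(j-2)}{(j-1)^2}\qquad(2\le j\le\ell).\tag{16}$$
Let $y^*$ attain $\beta_j$. The claim is clear if $y^*$ has fewer than $j$ nonzero components. Otherwise choose $i$ with $0<y_i^*\le1/j$ and put
$$\Phi(t)=\varrho(y^*+te_i)^2-\beta_j(1+t)^2.$$
Then $\Phi(0)=0$, and $\Phi\ge0$ near $0$ by homogeneity. The concave function $\Phi(t)-(1-\beta_j)t^2$ therefore has supergradient $0$ at $0$. Thus $\Phi(t)\le(1-\beta_j)t^2$ for all $t$. Taking $t=-y_i^*$ and normalizing, we obtain
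$$\beta_{j-1}\le\beta_j+(1-\beta_j)\Big(\frac{y_i^*}{1-y_i^*}\Big)^2\le\beta_j+\frac{1-\beta_j}{(j-1)^2},$$
which is (16). Iterating (16) for $j=\ell,\dots,k+1$ gives $1-\beta_k\ge\frac{\ell(k-1)}{k(\ell-1)}$, the required bound.

For optimality, take the linear example (8) with $\ell$ objectives and repeat the last one if $m>\ell$. A probability vector with at most $k$ nonzero components has squared norm at least $1/k$, so (8) gives the reverse inequality. □

We have proved optimality for the componentwise order. For another fixed cone the bound of Corollary 3.2 need not be attained, and we leave open how the best norm estimate depends on the faces of $K^*$.

## References

[1] K. Adiprasito, I. Bárány, N.H. Mustafa and T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension, *Discrete Comput. Geom.* 64 (2020) 233–258.

[2] T.Q. Bao and B.S. Mordukhovich, Relative Pareto minimizers for multiobjective problems: existence and optimality conditions, *Math. Program.* 122 (2010) 301–347.

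[3] M. Durea, Estimations of the Lagrange multipliers' norms in set-valued optimization, *Pac. J. Optim.* 2 (2006) 487–499.

[4] M. Durea, J. Dutta and C. Tammer, Bounded sets of Lagrange multipliers for vector optimization problems in infinite dimension, *J. Math. Anal. Appl.* 348 (2008) 589–606.

[5] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990) 297–320.

[6] E.R. van Kampen, Komplexe in euklidischen Räumen, *Abh. Math. Sem. Univ. Hamburg* 9 (1933) 72–78.

[7] R.L. Moore, Concerning triods in the plane and the junction points of plane continua, *Proc. Nat. Acad. Sci. USA* 14 (1928) 85–88.

[8] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vol. I, Springer, Berlin, 2006.

[9] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[10] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

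[11] R. Tinarrage, Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement, preprint, arXiv:2606.25854, 2026.

[12] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.

[13] X.Y. Zheng and K.F. Ng, The Fermat rule for multifunctions on Banach spaces, *Math. Program.* 104 (2005) 69–90.
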